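# Reinforcement Learning Beyond Block MDPs: Representation Learning Cannot Finish Before the Reward Arrives

Claude

*Autonomous unpublished manuscript*

## Abstract

BRIEE (Zhang et al., 2022) trains features to predict a class of discriminators. In Block MDPs, it solves both reward-aware and reward-free reinforcement learning. We ask which guarantee survives when we assume only that some feature in the class brings this training objective to zero, a condition we call *completeness*.

The reward-free guarantee fails for every algorithm. It requires $e^{\Omega(H)}$ episodes at horizon $H$, even with three latent states, two actions, two decoders per step and known latent dynamics. The reward-aware guarantee survives, although the Bellman rank can be exponential: we give an algorithm with polynomial sample complexity and rate $\epsilon^{-2}$ that uses oracles of the same kind as BRIEE. Once the reward is announced, it refits its features in one forward pass of $H$ rounds. We show that this pass cannot be avoided. After any subexponential exploration phase, $\tilde\Omega(H)$ further rounds and $\Omega(H\log|\Phi|/\epsilon^2)$ further episodes are necessary.

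## 1 Introduction

Model-free representation learning in reinforcement learning (RL) looks for features under which certain functions of the next state, called discriminators, can be predicted linearly. The guarantees for these methods assume much more than the training objective asks for. A Block MDP or a low-rank MDP makes *every* function of the next state linearly predictable. This leaves open what the objective achieves by itself.

We study this question for BRIEE (Zhang et al., 2022), whose analysis contains two discriminator classes. The reward-aware theorem uses a class that, apart from the reward, is spanned by functions of one decoder at a time (their Section 4). The reward-free theorem uses a larger class, which also evaluates the features of one decoder at actions chosen by another (their Appendix C). In a Block MDP, the true feature predicts both classes exactly. We show that outside Block MDPs, the difference between the two classes separates polynomial from exponential sample complexity.

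| Assumption | One given reward | Reward-free |
|---|---|---|
| Block MDP (Zhang et al., 2022) | polynomial | polynomial |
| Low-rank MDP (Mhammedi et al., 2023b) | polynomial | polynomial |
| Larger class predictable: *cross-complete* (**this paper**) | polynomial | polynomial |
| Smaller class predictable: *complete* (**this paper**) | polynomial | $e^{\Omega(H)}$ |

*Table 1: Episodes needed to find near-optimal policies. Polynomial bounds depend on the feature class through $\log\lvert\Phi\rvert$.*

**Contributions.**

1. We construct complete MDPs in which preparing policies for $J$ known rewards takes $\Omega(J)$ episodes, for $J$ up to $e^{\Omega(H)}$. A learner that explores less must learn its decoders after it is told which reward to optimize (Theorem 1).
2. We show that completeness alone suffices for oracle-efficient learning. Reward-free data determine the optimal *value* of every linear reward, and one forward pass then gives a near-optimal *policy*. This matches the lower bounds in $J$, $\log|\Phi|$, $\epsilon$ and the number of rounds, up to logarithms. Under cross-completeness, the final pass is unnecessary (Theorem 2).
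3. We show that complete MDPs can have exponential Bellman rank, Bellman eluder dimension and coverability (Proposition 3). Guarantees based on these quantities therefore do not give Theorem 2.

### 1.1 Related Work

**Block and low-rank MDPs.** The adversarial objective and its iterative solver are due to Modi et al. (2021). Mhammedi et al. (2023a) improved BRIEE's $\epsilon^{-4}$ rate to $\epsilon^{-2}$ in Block MDPs. Mhammedi et al. (2023b) obtained a model-free bound of $\tilde O(d^{13}A^2H^6(d+\log|\Phi|)/\epsilon^2)$ in low-rank MDPs, together with a fast rate for the iterative solver. Our bound is smaller in $d$, larger in $A$ and $H$, and needs no rank assumption. More recent work treats low-rank constrained MDPs (Liu et al., 2026) and near-optimal rates given a class of transition kernels (arXiv:2612.28975). All of these works assume low rank. Amortila et al. (2024) allow general latent dynamics, but their observations depend only on the current latent state. Ours may depend on the history.

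**RL with function approximation.** General guarantees are available under low Bellman rank (Jiang et al., 2017), low Bellman eluder dimension (Jin et al., 2021) and coverability (Xie et al., 2023). With one known feature, completeness is a form of optimistic closure (Y. Wang et al., 2021). With one known decoder, it is bisimulation (Givan et al., 2003). Chen et al. (2022) prove hardness when an unknown feature need only predict its *own* value functions. We require it to predict those of every candidate feature, and this restores reward-aware learning.

**Reward-free exploration.** Reward-free learning costs only polynomially more than reward-aware learning in tabular and linear MDPs (Jin et al., 2020; Wagenmaker et al., 2022). Chen and Zhang (2026) study finite lists of rewards. The closest lower bound is due to R. Wang et al. (2020), who give an exponential separation in deterministic MDPs whose optimal $Q$-function is linear for the eventual reward. That assumption is tied to one reward. Ours concerns only the dynamics, and is strong enough to make the optimal values of all linear rewards learnable. The obstacle in our example is solely that the learner cannot carry out a plan it already knows.

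**Techniques.** We use the combination lock of Misra et al. (2020), the one-step-back argument of Agarwal et al. (2020), and forward training from imitation learning (Ross and Bagnell, 2010). Our optimism proof uses a soft version of the truncation in Mhammedi et al. (2023a,b). The bound on rounds follows the layer-by-layer reasoning of Huang et al. (2022).

## 2 Preliminaries

We consider an episodic MDP with steps $h\in[H]=\{0,\dots,H-1\}$, countable state spaces $\mathcal S_h$, $A$ actions, initial distribution $d_0$ and transitions $P_h$. We write $P_hf(s,a)=\mathbb E[f(s_{h+1})\mid s_h=s,a_h=a]$ and $\mathrm{clip}(x)=\min\{1,\max\{0,x\}\}$.

**Function approximation.** The learner has finite classes $\Phi_h$ of maps from state-action pairs to the unit ball of $\mathbb R^d$, and $|\Phi|=\max_h|\Phi_h|$. The discriminators at step $h$ are
$$
\mathcal G_h=\Big\{s\mapsto \mathrm{clip}\Big(\max_a\max\big\{\phi(s,a)^\top w,\ \|M\phi(s,a)\|\big\}\Big):\ \phi\in\Phi_h,\ w\in\mathbb R^d,\ M\in\mathbb R^{d\times d}\Big\},
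$$
and $\mathcal G_H=\{0\}$. Each involves a single feature map. Given $\phi^\star_h\in\Phi_h$, we say that $f:\mathcal S_{h+1}\to[0,1]$ has a *linear backup* if $P_hf=\phi_h^{\star\top}\theta_f$ for some $\|\theta_f\|\le\sqrt d$.

**Definition 1 (Completeness).** An MDP is *complete* if there are $\phi_h^\star\in\Phi_h$ such that every $f\in\mathcal G_{h+1}$ has a linear backup, for every $h$. It is *cross-complete* if linear backups also exist for all functions
$$s\mapsto\mathrm{clip}\big(\phi^\star_{h+1}(s,\pi(s))^\top\theta\big),$$
where $\theta\in\mathbb R^d$ and $\pi$ is greedy for some $\phi^\top w$ with $\phi\in\Phi_{h+1}$.

Zhang et al. use one-hot features $\phi(s,a)=e_{(\psi(s),a)}$, where the decoder $\psi$ takes values in a latent set $\mathcal Z$. For these features, $\mathcal G_h$ consists of all functions $g\circ\psi$ with $g:\mathcal Z\to[0,1]$. Completeness then means:

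> For each candidate decoder $\psi$, the law of $\psi(s_{h+1})$ given $(s_h,a_h)$ depends only on $(\psi_h^\star(s_h),a_h)$.

Equivalently, their ideal objective with the class $\mathcal F^{(1)}$ vanishes at $\phi^\star$ under every data distribution. If it vanishes for the class in their Appendix C, the MDP is cross-complete. Realizable Block MDPs and normalized realizable low-rank MDPs are cross-complete.

**Rewards.** A reward is *linear* if $r_h=\phi_h^{\star\top}\vartheta_h\ge0$ with $\|\vartheta_h\|\le\sqrt d$, and the rewards along any trajectory from any state sum to at most 1. We write $V^\pi$ and $V^\star$ for expected returns from $d_0$, and $V_h^\star$ for the optimal value function.

**Protocol.** A *two-phase learner* explores, is told a reward, may interact further, and outputs a policy. Reward-free learning allows no further interaction. A *round* is a batch of episodes whose policies are all chosen before the batch starts. Policies may be randomized and may depend on the history of the current episode.

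**Notation.** Norms are Euclidean or operator norms, and $\|x\|_\Sigma^2=x^\top\Sigma x$. The class $\mathcal G_h^R$ is the part of $\mathcal G_h$ with $\|w\|,\|M\|\le R$. Greedy policies break ties in a fixed order. A sum $\sum_{\mathcal D}$ runs over the transitions $(s,a,s')$ in $\mathcal D$.

## 3 Our Construction and Algorithm

**The hard family.** The agent first picks a route and then opens a combination lock. One unknown group of routes changes how the lock is displayed.

Let $H=2L+1$, and let the actions be $\pm1$. Fix $D\ge1$, probabilities $p<q$, and a set $\mathcal C\subseteq\{\pm1\}^L$ of $J$ words at pairwise Hamming distance more than $L/4$. An instance consists of a word $c\in\mathcal C$ and signs $\sigma_{h,i}\in\{\pm1\}$ for $L\le h<2L$ and $1\le i\le D$. Put $\sigma_{h,0}=1$.

- **Route.** For $h<L$, the state is the list of previous actions. The first $L$ actions form the route $x$.
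- **Display.** For $h\ge L$, the states are an absorbing state $\bot$ and the pairs $(i,y)\in\{0,\dots,D\}\times\{\pm1\}$. A pair is *familiar* if $i=0$ and *novel* otherwise. The state at step $L$ is a uniform novel pair if $\mathrm{dist}(x,c)\le L/8$, and a uniform familiar pair otherwise.
- **Lock.** For $L\le h<2L$, action $a$ at $(i,y)$ leads to $\bot$ with probability $p$ if $a=\sigma_{h,i}y$, and with probability $q$ otherwise. If the agent survives, it moves to a fresh uniform pair of the same kind.
- **Decoders.** At lock steps, the candidates are $\psi^\tau(i,y)=\tau_iy$ and $\psi^\tau(\bot)=\bot$, for $\tau\in\{\pm1\}^D$ with $\tau_0=1$. Route steps have one constant decoder. Step $2L$ has the single decoder $\tau\equiv1$.
- **Rewards.** For $c'\in\mathcal C$, the reward $r^{c'}$ pays $1/(2L)$ for each route action that agrees with $c'$, and $1/2$ if $s_{2L}\ne\bot$.

Given survival, every decoder outputs a uniform sign, whichever display is in use. The survival probability depends only on the true latent state $\sigma_{h,i}y$ and the action. Hence **every instance is complete**, and all instances share the same latent MDP.

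The rewards are linear in every candidate feature. So BRIEE's ideal objective vanishes for its entire reward-aware class $\mathcal F^{(1)}\cup\mathcal F^{(2)}$. The route changes only whether two decoders *agree with each other*, and no function of one decoder detects this.

**Algorithm overview.** Our algorithm follows BRIEE in alternating between representation learning and exploration with elliptical bonuses. The main change is that it does not act greedily on its fitted $Q$-functions. It keeps the fitted *values* as targets and refits the $Q$-functions, step by step, on the states that the new policy reaches.

Let $\mathrm{LS}_h(\mathcal D,r,f)$ be the function $\phi^\top w$ that minimizes
$$\sum_{\mathcal D}\big(\phi(s,a)^\top w-r_h(s,a)-f(s')\big)^2\quad\text{over }\phi\in\Phi_h,\ \|w\|\le2\sqrt d.$$

> **Algorithm 1: Refit$(r,(f_h)_h,\eta)$.** For $h=0,\dots,H-1$:
>
> 1. Collect a fresh set $\mathcal D$ of $\tilde O\big(H^2A(d+\log(|\Phi|/\delta))/\eta^2\big)$ transitions at step $h$, by following $\pi_0,\dots,\pi_{h-1}$ and then acting uniformly.
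> 2. Let $\pi_h$ be greedy for $\mathrm{LS}_h(\mathcal D,r,f_{h+1})$.

Below, $\hat{\mathbb E}$ is the average over the first $m$ initial states observed.

> **Algorithm 2: Exploration.** Start with empty buffers $\mathcal D_h$ and any policy $\pi^1$. For $k=1,\dots,K$:
>
> 1. For each $j\in[H]$, run $m$ episodes that follow $\pi^k$ before step $j$ and act uniformly from step $j$ on. Add their step-$h$ transitions to $\mathcal D_h$ for all $h\ge j$.
> 2. Set $\hat\phi_h=\mathrm{RepLearn}(\mathcal D_h)$ and $\hat\Sigma_h=I+\sum_{\mathcal D_h}\hat\phi_h\hat\phi_h^\top$. With $\hat w_f=\hat\Sigma_h^{-1}\sum_{\mathcal D_h}\hat\phi_h(s,a)f(s')$, define
> $$\hat{\mathcal T}_hf(s)=\mathrm{clip}\big(\max_a\hat\phi_h(s,a)^\top\hat w_f\big),\qquad b_h(s)=\mathrm{clip}\big(\alpha\max_a\|\hat\phi_h(s,a)\|_{\hat\Sigma_h^{-1}}\big).$$
> 3. Set $W_H=0$ and $W_h=\max\{b_h,\hat{\mathcal T}_hW_{h+1}\}$.
> 4. Set $\pi^{k+1}=\mathrm{Refit}(0,W,\epsilon/(32H))$.
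>
> Return the buffers of the iteration with the smallest $\hat{\mathbb E}W_0$.

**Planning.** Given a reward, set $\hat V_H=0$ and use the returned buffers to compute
$$\hat Q_h=\mathrm{LS}_h(\mathcal D_h,r,\hat V_{h+1}),\qquad \hat V_h=\mathrm{clip}\big(\max_a\hat Q_h\big).$$

**Representation learning.** RepLearn is Algorithm 2 of Zhang et al., run with our discriminators and a different threshold $\ell$. Define
$$\mathcal L(\phi,f)=\min_w\ \sum_{\mathcal D_h}\big(\phi(s,a)^\top w-f(s')\big)^2+\|w\|^2 .$$
Start from any $\phi^0$. In iteration $t=0,\dots,T-1$, find $f^t\in\mathcal G^R_{h+1}$ maximizing $\mathcal L(\phi^t,f)-\min_{\tilde\phi}\mathcal L(\tilde\phi,f)$. Return $\phi^t$ if the maximum is at most $\ell$. Otherwise, let $\phi^{t+1}$ minimize $\sum_{j\le t}\mathcal L(\phi,f^j)$. If no iteration stops, return $\phi^T$.

## 4 Analysis

**Theorem 1 (Lower bound).** *Let $L\ge2$, $H=2L+1$ and $1\le J\le\lceil e^{L/8}\rceil$. Each statement below holds for a family of complete MDPs with two actions, three latent states and a list of $J$ linear rewards. The learner knows the list and the latent MDP. Suppose it uses at most $J/10$ episodes before being told which reward to optimize.*

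*(a) Let $|\Phi|=2$. Suppose the learner then uses no episodes, or at most $n$ episodes in $B$ rounds with $B\lceil\log_2(10n)\rceil\le L-2$. For some MDP and reward, $V^\star-V^{\hat\pi}>1/16$ with probability greater than $1/3$.*

*(b) Let $|\Phi|=2^D$ and $\epsilon\le1/192$. Suppose the learner then uses at most $10^{-6}LD/\epsilon^2$ episodes, in any number of rounds. For some MDP and reward, $V^\star-V^{\hat\pi}>\epsilon$ with probability greater than $1/3$.*

In particular, reward-free exploration at accuracy $1/16$ needs more than $e^{(H-1)/16}/10$ episodes.

For the upper bound, let $C$ be a large absolute constant and set
$$\Gamma=C\Big(d^2\ln R+\ln\frac{H|\Phi|}{\delta}\Big),\quad T=\lceil3d\log_2R\rceil,\quad \ell=6T\Gamma,\quad\kappa=16T\Gamma,$$
$$\beta=2\sqrt{A\kappa},\quad\alpha=6H\beta\sqrt{Ad},\quad K=HT,\quad m=\big\lceil d\,(208H^2A\alpha/\epsilon)^2\big\rceil .$$
Choose $R$ polynomial in $d,A,H,1/\epsilon$ and $\ln(|\Phi|/\delta)$ so that $R\ge(K+1)Hm$. This is possible because the right side is polylogarithmic in $R$.

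**Theorem 2 (Upper bound).** *Fix $\epsilon,\delta\in(0,1)$ and a complete MDP. Algorithm 2 makes $\tilde O(H^2d^2)$ regression and discriminator calls and uses*
$$\tilde O\left(\frac{H^8A^4d^4\big(d^2+\log(|\Phi|/\delta)\big)}{\epsilon^2}\right)$$
*episodes. With probability at least $1-\delta$, the following hold for every linear reward $r$.*

*(a) $|\hat{\mathbb E}\hat V_0-V^\star|\le\epsilon$.*

*(b) $\mathrm{Refit}(r,\hat V,\epsilon/2)$ returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses $H$ rounds and $\tilde O\big(H^3A(d+\log(|\Phi|/\delta))/\epsilon^2\big)$ episodes.*

*(c) If the MDP is cross-complete, the greedy policy of $\hat Q$ is $\epsilon$-optimal, with no further interaction.*

Part (b) matches Theorem 1(a) in the number of rounds and Theorem 1(b) in $\log|\Phi|$ and $\epsilon$, up to logarithms. Running it once per listed reward shows that the linear dependence on $J$ is also correct. In Block MDPs, where $d=|\mathcal Z|A$, the exploration bound improves on BRIEE's in each of $H$, $|\mathcal Z|$, $A$ and $\epsilon$.

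The usual complexity measures do not explain Theorem 2.

**Proposition 3.** *For every $L$, there is a complete MDP with $H=L+2$, two actions, two latent states and $|\Phi|=2^L+1$ whose coverability is at least $2^L$. The class of $Q$-functions linear in members of $\Phi$ has Bellman rank at least $2^L$, and Bellman eluder dimension at least $2^L$ at scale $1/2$. This holds for both the $Q$-type and $V$-type definitions.*

### 4.1 The Representation Learning Oracle's Guarantee

**Lemma 4.** *On the event of Lemma 10, every call of RepLearn stops within $T$ iterations, and*
$$\sum_{\mathcal D_h}\big(\hat\phi_h^\top\hat w_f-P_hf\big)^2\le\kappa\qquad\text{for all }f\in\mathcal G_{h+1}^R.$$

A fast rate of this kind was proved by Mhammedi et al. (2023b). Appendix C gives a short proof for the ridge version that uses only completeness.

### 4.2 Proof Sketch

**Values transfer, but actions do not.** Let $\hat Q$ fit a true backup $Q$ on the buffer. Up to clipping, the value error $\max_a\hat Q-\max_aQ$ is a function of one feature minus a function of another. It therefore has a linear backup, and its *conditional mean* can be controlled under new policies. Its absolute value cannot be controlled in this way. Neither can the quality $Q(s,\arg\max_a\hat Q(s,a))$ of the greedy action, because both depend on two features jointly. The lower bound exploits this gap, and Refit closes it by sampling the relevant states directly.

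**Optimism without a nonnegative model.** Zhang et al. prove optimism inside a fitted nonnegative transition model, and identify its nonnegativity as the step specific to Block MDPs. We work in the true MDP instead. We stop each trajectory at a rate $4H$ times our bound on the local error. The error accumulated before stopping is then at most a $1/(4H)$ fraction of the stopping probability. This lets us bound the stopping probability of every policy by the computed value $W_0$. A determinant argument shows that $W_0$ becomes small.

## 5 Conclusion

A realizable representation objective is enough to learn any one linear reward, and to estimate the optimal values of all of them. It is not enough to prepare policies in advance. For that, it suffices that the discriminators that combine two features also be predictable.

We have not determined the optimal powers of $H$, $A$ and $d$. We also leave open whether BRIEE itself, given the reward in advance and run without refitting, learns every complete MDP with one-hot features.

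## Appendix A: Lower Bound Analysis

**Proof of Theorem 1.** By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most an $e^{-L/8}$ fraction of the cube. Greedy packing therefore gives a code $\mathcal C$ of size $J$. The balls of radius $L/8$ around its words are disjoint.

Draw $c$ and $\sigma$ uniformly and independently, and announce $r^c$ after the first phase. It suffices to bound the failure probability under this prior.

*The first phase.* Couple the learner with its run in the MDP whose display is always familiar. The two runs agree until a route falls in the ball around $c$. The reference run is independent of $c$ and visits at most $J/10$ balls. So with probability at least $9/10$, the first phase contains no novel state.

Condition on this event, on $c$, and on the first-phase transcript. The likelihood of that transcript does not involve $\sigma$, so $\sigma$ is still uniform.

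*The loss of the output policy.* Let $S$ be its survival probability given that its route lies in the ball around $c$. If that event has probability zero, define $S$ using any fixed lock policy. No policy survives with probability above $(1-p)^L$, and $V^\star=\frac12+\frac12(1-p)^L$. A route outside the ball loses more than $1/16$ in route reward. Hence $V^\star-V^{\hat\pi}$ is at least a convex combination of a number greater than $1/16$ and
$$G=\tfrac12\big((1-p)^L-S\big).\tag{1}$$

*Part (a).* Take $D=1$, $p=0$ and $q=1$. Define the *depth* as the number of lock steps at which some episode has acted on a novel state. Given the transcript, the signs beyond the depth are independent and uniform, since its likelihood does not involve them.

Put $k=\lceil\log_2(10n)\rceil$. An episode can pass the depth at the start of its round by more than $k$ only if it guesses the next $k$ signs correctly. Its policy was fixed before the round, so this has probability at most $2^{-k}$. By a union bound, with probability at least $9/10$ the final depth is at most $Bk\le L-2$. If there is no second phase, the depth is zero.

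On this event at least two signs remain uniform, so $\mathbb E[S\mid\text{transcript}]\le1/4$. By Markov's inequality, $S<1/2$ with conditional probability at least $1/2$, and then $G>1/4$. The failure probability is thus at least $0.9\cdot0.9\cdot0.5>1/3$.

*Part (b).* Take $\gamma=192\epsilon\le1$, $p=1/(4L)$ and $q=(1+\gamma)p$.

Consider a trial run of the output policy in which its route is conditioned to lie in the ball, and it then receives $L$ independent uniform novel states and never moves to $\bot$. Given the policy, the law of this run does not depend on $\sigma$. Let $X$ count its wrong lock actions, and let $\bar X=\mathbb E_{\rm trial}X/L\in[0,1]$. Then
$$S=\mathbb E_{\rm trial}\big[(1-p)^{L-X}(1-q)^X\big].$$
Replacing one factor $1-p$ by $1-q$ lowers the product by at least $(q-p)(1-q)^{L-1}\ge(q-p)/2$. So (1) gives
$$G\ge\tfrac14(q-p)L\bar X=\gamma\bar X/16.\tag{2}$$

Now flip one sign $\sigma_{h,i}$. This changes only the transitions out of $(i,\pm1)$ at step $h$, where it exchanges $p$ and $q$. The KL divergence per visit, in either direction, is at most
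$$\frac{(q-p)^2}{p(1-p)}\le\frac{\gamma^2}{2L}.$$
Each episode makes such a visit with probability at most $1/D$. By the chain rule and Pinsker's inequality, the laws of the second-phase transcript under the two sign vectors are within total variation distance
$$\sqrt{\frac{n\gamma^2}{4LD}}\le\frac1{10},\qquad\text{where }n\le10^{-6}LD/\epsilon^2 .$$

In the trial run, given index $i$ at step $h$, the product $a_hy_h$ is a randomized guess of $\sigma_{h,i}$ based on the transcript. Averaged over $\sigma$, it is wrong with probability at least $\frac12(1-\frac1{10})=0.45$. Averaging over $(h,i)$, as in Assouad's method, gives $\mathbb E\bar X\ge0.45$. Therefore
$$\Pr(\bar X>1/12)\ge\frac{0.45-1/12}{1-1/12}=0.4 .$$
On this event, (2) gives $G>\epsilon$. The failure probability is at least $0.9\cdot0.4>1/3$. ∎

**Proof of Proposition 3.** Keep the $L$ route steps. At step $L$, show $(x,y)$, where $x$ is the route and $y$ is a uniform sign. Action $y$ leads to a final state with reward 1, and action $-y$ to a final state with reward 0. All other rewards are zero.

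The final step has one decoder, which separates its two states. At step $L$, the decoders are $\psi^\star(x,y)=y$ and, for each $c\in\{\pm1\}^L$, the decoder $\psi^c$ that outputs $-y$ when $x=c$ and $y$ otherwise. Every decoder outputs a uniform sign after every route, so the MDP is complete. The $2^L$ routes reach disjoint sets of states with certainty, so coverability is at least $2^L$.

Define $Q_h^c(s,a)=\mathbf 1\{a=c_h\}$ for $h<L$, $Q_L^c(s,a)=\mathbf 1\{a=\psi^c(s)\}$, and $Q^c_{L+1}=r_{L+1}$. Roll in with the greedy policy of $Q^{c'}$, and consider the Bellman error of $Q^c$ at step $L$.

- If $c\ne c'$, then $\psi^c=\psi^\star$ on the states reached, and the error is zero for both actions.
- If $c=c'$, the greedy action is $-y$, and the error is 1.

So the matrix of average Bellman errors, of either type, contains the $2^L\times2^L$ identity. This gives both the rank bound and an eluder sequence of length $2^L$. ∎

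## Appendix B: Sample Complexity Analysis

We work on the event of Lemma 10, and assume that the $K$ calls of Refit in Algorithm 2 satisfy Lemma 9(b), each with failure probability $\delta/(2K)$. Together these hold with probability at least $1-\delta$.

Fix an iteration. Let $\rho_h$ be the sum, over the episodes that contributed to $\mathcal D_h$, of the law of $s_h$ under that episode's policy. Write $\rho_h[g]$ for the integral of $g$, with a uniform action if $g$ takes one. Every episode that contributes to $\mathcal D_{h-1}$ also contributes to $\mathcal D_h$, so
$$\rho_{h-1}[P_{h-1}g]\le\rho_h[g]\qquad\text{for }g\ge0.\tag{3}$$
Define
$$\Sigma_h=I+\rho_h[\phi_h^\star\phi_h^{\star\top}],\qquad \nu_h(s)=\max_a\|\phi_h^\star(s,a)\|_{\Sigma_h^{-1}},\qquad \mathcal T_hf=\max_aP_hf .$$
Bounding the maximum by a sum and taking a trace gives $\rho_h[\nu_h^2]\le Ad$. We put $\nu_{-1}=m^{-1/2}$ and $P_{-1}e=\mathbb E_{d_0}e$.

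We also use the following property of ridge regression:
$$\|\hat w_f\|^2\le\|\hat w_f\|_{\hat\Sigma_h}^2\le\sum_{\mathcal D_h}f(s')^2.\tag{4}$$
Since $|\mathcal D_h|\le R$ and $\alpha\le R$, it implies $W_h\in\mathcal G_h^R$.

**Lemma 5 (One step back).** *Let $e:\mathcal S_h\to\mathbb R$. If $h\ge1$, assume that $e$ is a difference of two functions with linear backups. Then, pointwise,*
$$|P_{h-1}e|\le\sqrt{\rho_h[e^2]+4d}\ \nu_{h-1}.$$

*Proof.* For $h=0$, use Jensen's inequality and $\rho_0\ge m\,d_0$. For $h\ge1$, write $P_{h-1}e=\phi_{h-1}^{\star\top}\theta$ with $\|\theta\|^2\le4d$. By Jensen's inequality and (3),
$$\|\theta\|^2_{\Sigma_{h-1}}=\|\theta\|^2+\rho_{h-1}[(P_{h-1}e)^2]\le4d+\rho_h[e^2].$$
Apply Cauchy–Schwarz. ∎

Call $e:\mathcal S_h\to\mathbb R$ *controlled* if $|P_{h-1}e|\le\beta\nu_{h-1}$ pointwise.

**Lemma 6.** *Let $\hat Q=\phi^\top w$ and $Q=\phi_h^{\star\top}\theta$, where $\phi\in\Phi_h$ and $\|w\|,\|\theta\|\le R$. Suppose $\sum_{\mathcal D_h}(\hat Q-Q)^2\le\kappa$.*

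*(a) The function $\mathrm{clip}(\max_a\hat Q)-\mathrm{clip}(\max_aQ)$ is controlled.*

*(b) Under cross-completeness, so is $\mathrm{clip}(\max_a\hat Q)-\mathrm{clip}\,Q(\cdot,\hat\pi(\cdot))$, where $\hat\pi$ is greedy for $\hat Q$.*

*Proof.* In each case, the function $e$ is a difference of two functions with linear backups, and $e^2\le\sum_a\min\{1,(\hat Q-Q)^2\}$. By (C2) of Lemma 10, $\rho_h[e^2]\le A(2\kappa+\Gamma)\le3A\kappa$. Since $3A\kappa+4d\le\beta^2$, Lemma 5 applies. ∎

By Lemmas 4 and 6, $\hat{\mathcal T}_hf-\mathcal T_hf$ is controlled for every $f\in\mathcal G_{h+1}^R$.

**Stopping weights.** For $-1\le h\le H-1$, let $u_h=\min\{1,4H\beta\nu_h\}$. Along a trajectory, put $\omega_{-2}=1$ and $\omega_h=\omega_{h-1}(1-u_h)$. Functions with index $h$ are evaluated at $s_h$. The *stopping probability* of a policy is
$$\chi(\pi)=\sum_{h=-1}^{H-1}\mathbb E_\pi[\omega_{h-1}u_h].$$
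Either $u_h=1$ and $\omega_h=0$, or $\beta\nu_h=u_h/(4H)$. In both cases,
$$\omega_h\,\beta\nu_h\le\omega_{h-1}u_h/(4H).\tag{5}$$
The weight $\omega_{h-1}$ is determined before $s_h$ is drawn. So for any controlled $e_0,\dots,e_{H-1}$ and any policy,
$$\sum_{h=0}^{H-1}\big|\mathbb E_\pi[\omega_{h-1}e_h]\big|\le\frac{\chi(\pi)}{4H}.\tag{6}$$

**Lemma 7 (Optimism).** *In every iteration and for every policy $\pi$,*
$$\chi(\pi)\le3\alpha/\sqrt m+2H\,\mathbb E_{d_0}W_0.$$

*Proof.* Write $\chi=\chi(\pi)$. The terms $h=-1$ and $h=0$ of $\chi$ sum to at most $8H\beta\sqrt{Ad/m}\le2\alpha/\sqrt m$.

Let $h\ge1$. The function $u_h$ belongs to $\mathcal G_h^R$, and the next states of $\mathcal D_{h-1}$ are among the states of $\mathcal D_h$. By (C2),
$$\sum_{\mathcal D_{h-1}}u_h(s')^2\le2\rho_h[u_h^2]+\Gamma\le32H^2\beta^2Ad+\Gamma\le\alpha^2 .$$
By (4) and Cauchy–Schwarz, $\hat{\mathcal T}_{h-1}u_h\le b_{h-1}$. Moreover,
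$$\mathbb E_\pi[\omega_{h-1}u_h]\le\mathbb E_\pi[\omega_{h-2}\,\mathcal T_{h-1}u_h].$$
Sum over $h\ge1$, and use (6) to replace $\mathcal T$ by $\hat{\mathcal T}$. This gives
$$\chi\le\frac{2\alpha}{\sqrt m}+\sum_{j=0}^{H-2}\mathbb E_\pi[\omega_{j-1}b_j]+\frac{\chi}{4H}.\tag{7}$$

Next, let $e_h=\hat{\mathcal T}_hW_{h+1}-\mathcal T_hW_{h+1}$, which is controlled. Since $W_h\ge\hat{\mathcal T}_hW_{h+1}$, $W_{h+1}\ge0$ and $\omega_h\le\omega_{h-1}$,
$$\mathbb E_\pi[\omega_{h-1}W_h]\ge\mathbb E_\pi[\omega_hW_{h+1}]-\big|\mathbb E_\pi[\omega_{h-1}e_h]\big| .$$
Telescope up to step $j$, and use $b_j\le W_j$ and (6):
$$\mathbb E_\pi[\omega_{j-1}b_j]\le\mathbb E_{d_0}W_0+\frac{\chi}{4H}.$$
Substituting in (7) yields $\chi\le2\alpha/\sqrt m+H\,\mathbb E_{d_0}W_0+\chi/4$, which proves the lemma. ∎

**Lemma 8 (Progress).** *In the iteration returned by Algorithm 2, $\chi(\pi)\le\epsilon/8$ for every policy $\pi$.*

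*Proof.* Consider iteration $k$. Write $\pi'=\pi^{k+1}$ and $\eta=\epsilon/(32H)$, and keep $e_h$ as above. We have $W_h\le b_h+e_h+\mathcal T_hW_{h+1}$. Telescoping along $\pi'$ and using Lemma 9(b),
$$\mathbb E_{d_0}W_0\le\sum_h\mathbb E_{\pi'}[b_h+e_h]+\eta .$$
Since $\sum_{\mathcal D_h}\|\hat\phi_h\|^2_{\hat\Sigma_h^{-1}}\le d$, (C2) gives $\rho_h[b_h^2]\le A(2\alpha^2d+\Gamma)$. Lemma 5 then gives $P_{h-1}b_h\le2\alpha\sqrt{Ad}\,\nu_{h-1}$. As $e_h$ is controlled,
$$\mathbb E_{d_0}W_0\le3\alpha\sqrt{Ad}\sum_{h=0}^{H-1}\mathbb E_{\pi'}\nu_{h-1}+\eta.\tag{8}$$

Suppose $\mathbb E_{\pi'}\nu_h^2>A/m$ for some $h$. The batch collected with $\pi'$ adds to $\Sigma_h$ a positive semidefinite matrix $Y$ with $\mathrm{tr}(\Sigma_h^{-1}Y)>1$, so it at least doubles $\det\Sigma_h$. For $k=K$, we add this batch only in the analysis.

Each determinant stays in $[1,(1+R)^d]$, so it doubles fewer than $T$ times. Since $K=HT$, some iteration has $\mathbb E_{\pi'}\nu_h^2\le A/m$ for all $h$. In that iteration, (8) gives
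$$\mathbb E_{d_0}W_0\le3HA\alpha\sqrt{d/m}+\eta .$$
By (C3), the returned iteration exceeds this bound by at most $2\sqrt{\Gamma/m}$. Lemma 7 and the choice of $m$ now give
$$\chi(\pi)\le13H^2A\alpha\sqrt{d/m}+2H\eta\le\epsilon/8.\qquad∎$$

**Proof of Theorem 2.** Fix a linear reward and work in the returned iteration. Put
$$Q_h=r_h+P_h\hat V_{h+1},\qquad\bar V_h=\mathrm{clip}\big(\max_aQ_h\big),\qquad e_h=\hat V_h-\bar V_h .$$
By Lemmas 9(a) and 6(a), each $e_h$ is controlled.

*Part (a).* Let $\Delta_h=|\bar V_h-V_h^\star|$, $\Delta_H=0$ and $\Delta_{-1}=|\mathbb E_{d_0}\hat V_0-V^\star|$. All of these are at most 1. Since $V_h^\star\in[0,1]$, clipping does not increase the error, so
$$\Delta_h\le\max_a\big|P_h(\hat V_{h+1}-V^\star_{h+1})\big|\le\beta\nu_h+\max_aP_h\Delta_{h+1}.$$
This also holds for $h=-1$, with no action. Let $\pi$ be greedy for $P_h\Delta_{h+1}$ at each step. Splitting $\omega_{h-1}=\omega_{h-1}u_h+\omega_h$ gives
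$$\mathbb E_\pi[\omega_{h-1}\Delta_h]\le\mathbb E_\pi[\omega_{h-1}u_h]+\mathbb E_\pi[\omega_h\beta\nu_h]+\mathbb E_\pi[\omega_h\Delta_{h+1}].$$
Sum from $h=-1$, and apply (5) and Lemma 8:
$$|\mathbb E_{d_0}\hat V_0-V^\star|\le2\chi(\pi)\le\epsilon/4.\tag{9}$$
Part (a) follows from (C3).

*Parts (b) and (c).* For a deterministic Markov policy $\pi$, let
$$\mathrm{gap}_h(s)=\bar V_h(s)-\mathrm{clip}\,Q_h(s,\pi_h(s))\ge0 .$$
Since $Q_h\ge0$, we have $\hat V_h\le e_h+\mathrm{gap}_h+r_h+P_h\hat V_{h+1}$ along $\pi$. Multiply by $\omega_{h-1}$ and use
$$\omega_{h-1}\hat V_{h+1}\le\omega_{h-1}u_h+\omega_h\hat V_{h+1},$$
which also holds for $h=-1$. Telescoping gives
$$\mathbb E_{d_0}\hat V_0-V^\pi\le\chi(\pi)+\sum_h\mathbb E_\pi\big[\omega_{h-1}(e_h+\mathrm{gap}_h)\big].\tag{10}$$

For the output of Refit, (6) and Lemma 9(b) bound the right side by $2\chi(\pi)+\epsilon/2\le3\epsilon/4$. Together with (9), this proves (b).

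For the greedy policy of $\hat Q$ in a cross-complete MDP, $e_h+\mathrm{gap}_h$ is itself controlled, by Lemma 6(b). The right side of (10) is then at most $2\chi(\pi)\le\epsilon/4$. Together with (9), this proves (c).

*Cost.* The buffers use $KHm=\tilde O(H^8A^4d^4\Gamma/\epsilon^2)$ episodes. The $K$ calls of Refit use $\tilde O(H^6Ad\,\Gamma/\epsilon^2)$ episodes. There are $O(KHT)=\tilde O(H^2d^2)$ oracle calls. ∎

## Appendix C: Representation Learning Analysis

Write $\xi_f=f(s')-P_hf(s,a)$.

**Proof of Lemma 4.** Define
$$\mathcal E(\phi,w,\theta)=\sum_{\mathcal D_h}(\phi^\top w-\phi_h^{\star\top}\theta)^2+\|w\|^2 .$$
Its minimum over $w$ is a positive semidefinite quadratic form $\theta^\top\mathsf B_\phi\theta$. Taking $w=0$ shows that $\mathrm{tr}\,\mathsf B_\phi\le|\mathcal D_h|\le R$.

Let $w_{\phi,f}$ attain $\mathcal L(\phi,f)$. Comparison with $w=0$ shows that both $w_{\phi,f}$ and the minimizer of $\mathcal E(\phi,\cdot,\theta_f)$ have norm at most $\sqrt R$. Put $\bar{\mathcal L}(\phi,f)=\mathcal L(\phi,f)-\sum_{\mathcal D_h}\xi_f^2$. Expanding the square and applying (C1),
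$$\tfrac12\mathcal E(\phi,w_{\phi,f},\theta_f)-\Gamma\ \le\ \bar{\mathcal L}(\phi,f)\ \le\ \tfrac32\,\theta_f^\top\mathsf B_\phi\theta_f+\Gamma.\tag{11}$$
Choosing $w=\theta_f$ also gives $\bar{\mathcal L}(\phi_h^\star,f)\le d\le\Gamma$.

*Accuracy.* If RepLearn stops at $\hat\phi_h$, then $\bar{\mathcal L}(\hat\phi_h,f)\le\ell+\Gamma$ for all $f$. By (11), $\mathcal E(\hat\phi_h,\hat w_f,\theta_f)\le2\ell+4\Gamma\le\kappa$.

*Termination.* Write $\theta_j=\theta_{f^j}$ and $\Lambda_t=R^{-1}I+\sum_{j<t}\theta_j\theta_j^\top$. Comparing $\phi^t$ with $\phi_h^\star$ in the feature selection step and using (11),
$$\sum_{j<t}\theta_j^\top\mathsf B_{\phi^t}\theta_j\le4t\Gamma .$$
Consequently,
$$\theta_t^\top\mathsf B_{\phi^t}\theta_t\le\mathrm{tr}(\mathsf B_{\phi^t}\Lambda_t)\,\|\theta_t\|^2_{\Lambda_t^{-1}}\le(1+4t\Gamma)\,\|\theta_t\|^2_{\Lambda_t^{-1}} .$$
If $t<T$ and $\|\theta_t\|_{\Lambda_t^{-1}}\le1$, then (11) bounds the discriminator objective by $\frac32(1+4t\Gamma)+2\Gamma\le\ell$, and RepLearn stops. So each iteration that does not stop at least doubles $\det\Lambda_t$. After $T$ such iterations we would have $2^T\le(1+TR)^d<R^{3d}$, contradicting the choice of $T$. ∎

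**Lemma 9 (Regression and Refit).** *Let $r$ be a linear reward.*

*(a) On the event of Lemma 10, every $f\in\mathcal G^R_{h+1}$ satisfies*
$$\sum_{\mathcal D_h}\big(\mathrm{LS}_h(\mathcal D_h,r,f)-r_h-P_hf\big)^2\le2\Gamma .$$

*(b) Fix $f_h\in\mathcal G_h$ and let $Q_h=r_h+P_hf_{h+1}$. With probability at least $1-\delta$, the policy $\pi=\mathrm{Refit}(r,f,\eta)$ satisfies*
$$\sum_h\mathbb E_\pi\big[\mathrm{clip}\big(\max_aQ_h(s_h,a)\big)-\mathrm{clip}\,Q_h(s_h,a_h)\big]\le\eta .$$

*Proof.* (a) The target $\phi_h^{\star\top}(\vartheta_h+\theta_f)$ is feasible for the regression. So the error $g$ of the fit obeys $\sum g^2\le2\sum\xi_fg\le\frac12\sum g^2+\Gamma$, by (C1).

(b) Given the earlier rounds, the $n$ transitions at step $h$ are i.i.d. and $f_{h+1}$ is fixed. We need (C1) only for this function, and (C2) only for $\min\{1,g^2\}$ with parameters of norm at most $2\sqrt d$. The proof of Lemma 10 gives both with $\Gamma$ replaced by
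$$\Gamma'=O\big(d\ln(dn)+\ln(H|\Phi|/\delta)\big).$$
As in (a), $\sum g^2\le2\Gamma'$. Hence $\mathbb E_\pi\min\{1,\max_ag(s_h,a)^2\}\le5A\Gamma'/n$.

Because $\pi_h$ is greedy for $Q_h+g$, the quantity inside the $h$-th expectation is at most $2\min\{1,\max_a|g|\}$. The sum is therefore at most $2H\sqrt{5A\Gamma'/n}$. This is at most $\eta$ when $n\ge20H^2A\Gamma'/\eta^2$. ∎

## Appendix D: Auxiliary Lemmas

**Lemma 10 (Concentration).** *With probability at least $1-\delta/2$, the following hold in every iteration, for every $h$, every $\phi\in\Phi_h$, and all $w,\theta,M$ of norm at most $R$. Write $g=\phi^\top w-\phi_h^{\star\top}\theta$.*

*(C1) For every $f\in\mathcal G_{h+1}^R$,*
$$2\Big|\sum_{\mathcal D_h}\xi_fg\Big|\le\tfrac12\sum_{\mathcal D_h}g^2+\Gamma .$$

*(C2) If $v$ is $\min\{1,g^2\}$, or $\min\{1,\|M\phi\|^2\}$, or $f^2$ with $f\in\mathcal G_h^R$, then*
$$\sum_{\mathcal D_h}v\le2\rho_h[v]+\Gamma\qquad\text{and}\qquad\rho_h[v]\le2\sum_{\mathcal D_h}v+\Gamma .$$

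*(C3) For every $f\in\mathcal G_0^R$, $\ |\hat{\mathbb E}f-\mathbb E_{d_0}f|\le\sqrt{\Gamma/m}$.*

*Proof.* First fix $h$ and the functions involved. Given the past and $(s,a)$, the variable $\xi_f$ has mean zero and lies in an interval of length 1. By Hoeffding's lemma, the processes
$$\exp\Big(\pm2\sum\xi_fg-\tfrac12\sum g^2\Big)$$
are supermartingales. For $v\in[0,1]$, convexity of the exponential shows that
$$\exp\Big(\sum v-(e-1)\rho_h[v]\Big)\qquad\text{and}\qquad\exp\Big((1-e^{-1})\rho_h[v]-\sum v\Big)$$
are supermartingales as episodes are added. Ville's inequality gives (C1) and (C2) at all times, with additive term $O(\ln(1/\delta'))$ and failure probability $\delta'$. Hoeffding's inequality gives the corresponding form of (C3).

Now cover each parameter ball at scale $R^{-5}$. Including the choices of feature maps, the resulting net has log-size $O(d^2\ln R+\ln|\Phi|)$. All the functions are $O(1)$-Lipschitz in their parameters, $|g|\le2R$, and each sum has at most $R$ terms. Moving to a net point therefore changes each side of (C1) and (C2) by $O(1)$, and each mean in (C3) by $O(R^{-5})$. A union bound over the net and over $h$ completes the proof when $C$ is large enough. ∎
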